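# Trusting together: What is communication worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider myopic Bayesian agents who trust an institution until they expect to lose by it, and then quit for good. In simulations by Meylahn, den Boer and Mandjes, two such agents sometimes do better when they see only each other's actions than when they share their experiences. We ask what each kind of communication is worth, measured by the share of the ex ante value of perfect information that it secures in the long run. We answer this for a common Beta prior whose weight $n$ tends to infinity and whose mean exceeds the break-even level by an amount of order $n^{-1/2}$.

In this limit, $N=o(n)$ agents who share all their experiences secure nothing. Any fixed number $N\ge2$ of agents who observe only actions secure a positive share. A growing group that observes actions secures exactly one half, as long as its size stays below a critical size that is exponential in $\sqrt n$. We determine the exponential rate of this size, above which the group secures everything. Below it, an unobserved outsider who watches only $m$ members, with $\log N\ll m\ll N$, also secures everything.

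**Keywords.** trust, social learning, value of information, myopic agents, exit waves

## 1. Introduction

A customer who loses faith in a bank or an online platform stops using it, and so stops finding out whether she was right. Contact with other customers should protect her against this trap. She may hear about their experiences, or she may only notice who is still a customer.

Meylahn, den Boer and Mandjes [1] model these possibilities as *observable rewards* (OR) and *observable actions* (OA). They compare them for two agents by simulating the probability and the time of quitting at a given trustworthiness. Sharing rewards usually performs better, but in one setting observing actions lowers the probability of abandoning a trustworthy institution by about one percentage point. The ranking depends on the parameters and on the criterion.

The agents have a criterion of their own, which this comparison leaves aside: their expected payoff. We ask how much of it each mechanism earns them. For agents with a strong prior that still leaves the merits of the institution in doubt, the answer is clear-cut, and over a wide range of group sizes it favours those who see less.

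### 1.1 Related literature

#### 1.1.1 Myopic learning

For myopic agents whose signals do not depend on their actions, the central question is the speed of learning [2, 3]. When signals do depend on actions, learning can fail. Banihashem et al. [4] prove general results of this kind, and their Theorem 6.1, credited to Sellke, applies optional stopping to the posterior mean. Our Lemma 1 uses the same idea.

It is also known that a designer can help myopic agents by withholding information [5, 6], or by making a few of them act first [7]. Those papers concern agents who each act once.

#### 1.1.2 Learning from irreversible decisions

Rosenberg, Solan and Vieille [8] study two forward-looking players with private payoffs and public exit. Murto and Välimäki [9] find exit waves in a large game of this type. Renault, Solan and Vieille [10] show that private payoffs encourage strategic experimentation with exponential bandits.

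The closest work is that of Karamched et al. [11], who build on [12]. Their agents choose between two hypotheses, using fixed symmetric thresholds. In a large clique about half of them follow the first decision, and the size of this wave reveals the truth to the rest. Bate, Pilgrim and Mann [13] point out that this halves the error probability, and find in simulations that a finite group can do better still.

#### 1.1.3 Relevance and perspective

The mechanism behind our constant $1/2$ is the one found in [11]. There, symmetry makes the wait for the first decision uninformative, and that decision carries a known amount of evidence. In the trust model, every round without a departure is good news. The quitting barrier therefore moves, according to a nonlinear recursion involving the whole group, and controlling this recursion is our main technical task. To our knowledge, the payoff comparison between rewards and actions, the critical group size and the result on outsiders are new.

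### 1.2 Contribution

Let $n$ be the weight of the prior and $N$ the group size. Let $N_{\rm crit}=e^{\Theta(\sqrt n)}$ be the size defined in (4) below. Under the scaling (A) of §2.2, we obtain the following limits.

| What the agent sees | Group size | Share of the value of perfect information |
|---|---|---|
| all experiences | $1\le N\ll n$ | $0$ |
| all experiences | $N\gg n$ | $1$ |
| all actions | fixed $N\ge 2$ | bounded away from $0$ |
| all actions | $1\ll N\le N_{\rm crit}^{1-\varepsilon}$ | $1/2$ |
| all actions | $N\gg N_{\rm crit}$ | $1$ |
| as an outsider, the actions of $m$ members of an OA group, $\log N\ll m\ll N$ | $1\ll N\le N_{\rm crit}^{1-\varepsilon}$ | $1$ |

Here $\varepsilon>0$ is fixed. The results concern the discrete model with exact Bayesian inference, including the one-round delay with which decisions are observed in [1].

### 1.3 Organisation of paper

The model and our measure of value are set out in §2. Shared experiences are treated in §3, observed actions in §4 and outsiders in §5. A discussion follows in §6. All proofs are in Appendix A.

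## 2. Model for a group of agents

The institution has trustworthiness $\vartheta$, drawn from a Beta$(\alpha,\beta)$ distribution that is the agents' common prior. Given $\vartheta$, the outcomes $X_{i,t}$ of agent $i$ in rounds $t\ge1$ are independent Bernoulli$(\vartheta)$ variables. An agent who places trust gains $r$ if it is honoured ($X_{i,t}=1$) and loses $c$ if it is abused. An agent who has quit receives $0$. Put
$$\theta_c=\frac{c}{c+r},\qquad \Delta=\vartheta-\theta_c,\qquad W_{i,t}=\sum_{s\le t}(X_{i,s}-\theta_c).$$

Let $\mathcal F_{i,t}$ be the information of agent $i$ after round $t$, and let $M_{i,t}=\mathbb E[\Delta\mid\mathcal F_{i,t}]$. She places trust in rounds $1,\dots,\tau_i$, where
$$\tau_i=\inf\{t\ge0:M_{i,t}<0\}.$$

The two mechanisms of [1] extend to $N$ agents as follows.

- **OR.** $\mathcal F_{i,t}$ is generated by all $X_{j,s}$ with $s\le t$. All agents quit together, and $N=1$ is the single agent model.
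- **OA.** $\mathcal F_{i,t}$ is generated by her own outcomes $X_{i,s}$ and all actions $\mathbf 1\{\tau_j\ge s\}$, for $s\le t$. A decision to quit at time $t$ thus becomes known at time $t+1$.

It is convenient to keep these definitions after $\tau_i$, as if the agent went on seeing the outcomes she would have had. This changes no action. We drop the index $i$ where possible.

### 2.1 Quantities of interest

The expected payoff in round $t$ is $(c+r)\mathbb E[\Delta;\tau\ge t]$, which tends to $(c+r)\mathbb E[\Delta;\tau=\infty]$. Trusting blindly earns $(c+r)\mathbb E\Delta$ per round, and knowing $\vartheta$ earns $(c+r)\mathbb E\Delta^+$. We assume $\mathbb E\Delta>0$ and define the *efficiency* of an agent as
$$\eta=\frac{\mathbb E[\Delta;\tau=\infty]-\mathbb E\Delta}{\mathbb E\Delta^+-\mathbb E\Delta}.$$

To weigh events by what is at stake, define the measures
$$Q^\pm(B)=\frac{\mathbb E[\Delta^\pm;B]}{\mathbb E\Delta^-}.$$
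Note that $Q^-$ is a probability measure.

**Lemma 1 (The gain equals the shock at quitting).** *For any filtration that includes the agent's own outcomes, the following hold.*

1. *If $B\in\mathcal F_\tau$ and $B\subset\{\tau<\infty\}$, then $Q^+(B)\le Q^-(B)$.*
2. *The efficiency satisfies*
$$\eta=\frac{\mathbb E[\,|M_\tau|;\tau<\infty]}{\mathbb E\Delta^-}=1-Q^+(\tau<\infty)\in[0,1].$$
3. *If $\sigma$ is a stopping time and $A\in\mathcal F_\sigma$, then $Q^+(\sigma\le\tau<\infty)\le Q^+(A)+Q^-(A^c)$.*

By part 2, $1-\eta$ is a weighted integral over $\vartheta>\theta_c$ of the quitting probability studied in [1]. Part 2 also shows that an agent gains only to the extent that her estimate *jumps* below the break-even level. If it drifts across, her savings on bad institutions are cancelled by the good ones she abandons.

### 2.2 Experienced agents

Put $n=\alpha+\beta$ and $a=\alpha-n\theta_c$, so that $\mathbb E\Delta=a/n$. From now on $c$ and $r$ are fixed, $N$ may depend on $n$, and
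$$n\to\infty,\qquad a/\sqrt n\to z\in(0,\infty).\tag{A}$$
The prior then favours trust, but the prior probability of an untrustworthy institution has a positive limit.

We use the parameters
$$\mu=\log\frac{\vartheta(1-\theta_c)}{\theta_c(1-\vartheta)},\qquad \xi=\sqrt n\,\mu,\qquad \psi(\mu)=\log\big(\theta_ce^{(1-\theta_c)\mu}+(1-\theta_c)e^{-\theta_c\mu}\big),$$
and write $\mathbb P_\mu$ for probability given $\mu$. Then $\psi'(\mu)=\Delta$ and $0\le\psi(\mu)\le\mu^2/8$. A sequence of $t$ outcomes has likelihood $e^{\mu W_t-t\psi}$ relative to $\mathbb P_0$, and the prior density of $\mu$ is proportional to $e^{a\mu-n\psi}$.

For a function $g$ of $\mu$, write $Q^\pm[g]$ for its integrals and
$$\langle g\rangle=Q^+[g]-Q^-[g].$$
After observations with likelihood $g$, the posterior mean of $\Delta$ has the sign of $\langle g\rangle$.

## 3. Trusting alone, or sharing everything

**Theorem 2 (Observable rewards).** *Assume (A).*

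1. *There is a constant $C$ such that, for large $n$ and all $N\ge1$,*
$$\eta_{\rm OR}\le C\min\{N/\sqrt n,\ (N/n)^{1/4}\}.$$
2. *If $N/n\to\infty$, then $\eta_{\rm OR}\to1$.*

Sharing experiences makes the estimate move faster, but it still moves in small steps. The gain is negligible until a single round brings about as much evidence as the entire prior.

## 4. Watching one another

Throughout this section we consider the OA model with $N\ge2$.

### 4.1 Model re-interpretation

Until the first departure, at time $T=\min_i\tau_i$, the agents are independent random walks facing a deterministic barrier. Starting from $L_{-1}=1$, define recursively
$$G_t(x)=\big\langle e^{\mu x-t\psi}L_{t-1}^{N-1}\big\rangle,\qquad y_t=\max\{y:G_t(-y)\ge0\},\tag{1}$$
$$\rho_i=\inf\{t:W_{i,t}<-y_t\},\qquad L_t(\mu)=\mathbb P_\mu(\rho>t),\qquad f_t(\mu)=\mathbb P_\mu(\rho=t).\tag{2}$$
The factor $L_{t-1}^{N-1}$ is the reassurance an agent draws from seeing that nobody has left. Let $d_t$ be the unique number in $(y_t,y_t+1]$ with $t\theta_c-d_t\in\mathbb Z$.

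**Lemma 3 (The barrier).** *The recursion is well defined, with $a\le y_t<\infty$. Moreover:*

1. *$T=\min_i\rho_i$, and the agents who quit at $T$ are those with $\rho_i=T$.*
2. *$L_t$ and $L_t/L_{t-1}$ are nondecreasing in $\mu$.*
3. *$y_{t+1}\ge y_t-(1-\theta_c)$.*
4. *If $\rho=t$, then $W_t=-d_t$. Hence*
$$f_t(\mu)=f_t(0)\,e^{-\mu d_t-t\psi(\mu)}.\tag{3}$$

### 4.2 Results

Let $u^*=\lfloor a/\theta_c\rfloor+1$ be the number of initial abuses that makes a lone agent quit, and put
$$N_{\rm crit}=(1-\theta_c)^{-u^*}.\tag{4}$$
We call the group size *subcritical* if $\limsup\,(\log N/\log N_{\rm crit})<1$. Since $u^*\asymp\sqrt n$, this includes every size that is polynomial in $n$.

**Theorem 4 (Observable actions).** *Assume (A).*

1. *If $N\ge2$ is fixed, then $\liminf\eta_{\rm OA}>0$.*
2. *If $N\to\infty$ and $N$ is subcritical, then $\eta_{\rm OA}\to1/2$.*
3. *If $N/N_{\rm crit}\to\infty$, then $\eta_{\rm OA}\to1$.*

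For the pair of agents in [1], the gain from observing actions therefore exceeds the gain from observing rewards by a factor of order at least $\sqrt n$. Actions beat rewards whenever $2\le N\ll n$. For subcritical $N\gg n$ the ranking is reversed.

### 4.3 The first departure and the wave

The three lemmas below assume (A) and subcritical $N$. Fix $\delta\in(0,1)$. Call a time $t$ *early* if $t\le n$ and $Q^-(T\ge t)\ge\delta$, and let $t_\delta$ be the last early time.

The constants $C,\kappa>0$ may change from line to line. They may depend on $\theta_c$, $z$, $\delta$ and the margin of subcriticality, but not on $n$, $N$ or $t$. All bounds are for large $n$.

**Lemma 5 (Self-regulation).** *For every early $t$,*
$$L_{t-1}(0)^N\ge\delta/2,\qquad y_t\le C\sqrt n,\qquad Nf_t(0)\le n^{-1/3}.$$
*If $N\to\infty$, then $t_\delta=o(n)$, and consequently $Q^-(T>t_\delta)<\delta$.*

The third bound is the key estimate. A round with an appreciable risk of departure must be closely preceded by another such round. Getting through that earlier round would have reassured the agents so much that nobody could quit in the later one.

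Let $E_{j,t}$ be the event that $T=t$ and that $j$ is the only agent to quit at that time.

**Lemma 6 (The first departure is solitary and brings no shock).** *The event that $T\le t_\delta$ and several agents quit at $T$ has $Q^\pm$-mass $O(n^{-1/3})$. If $B$ is any union of events $E_{j,t}$ with $t$ early, then $|Q^+(B)-Q^-(B)|\le Cn^{-1/3}$.*

**Lemma 7 (The wave).** *Let $N\to\infty$ and put $t_-=a^2/(4\log N)$. Then $Q^\pm(T<t_-)\to0$.*

*For $t_-\le t\le t_\delta$, given $\mu$ and $E_{j,t}$, the other agents quit at time $t+1$ independently, each with a probability $\pi_t(\mu)$. Uniformly over these $t$ and bounded $\xi$,*
$$\pi_t(\mu)=\tfrac12+o(1),\qquad \pi_t(0)-\pi_t(\mu)=(b+o(1))\,\xi\sqrt{t/n}+O(1/N),$$
*where $b=\sqrt{\theta_c(1-\theta_c)/(2\pi)}$.*

The first departure leaves everyone almost indifferent. Each agent breaks the tie with her own short record, which is little better than a coin toss. Half of them leave and gain nothing. The other half count the departures and learn the sign of $\Delta$.

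## 5. Watching a few

The lost half is lost by seeing the first departure. An agent would do better to miss it and see only the wave.

Add a *spectator* to an OA group. She has the same prior and her own outcomes, and she follows the same myopic rule. She observes the actions of a fixed set $S$ of $m$ members, and no member observes her.

**Theorem 8 (Spectators).** *Assume (A), and let $N\to\infty$ be subcritical. If $m/\log N\to\infty$ and $m/N\to0$, then the spectator's efficiency tends to $1$.*

**Corollary 9 (An efficient network).** *Assume (A), and let the population size $P$ tend to infinity at any rate. There is a directed network of observed actions in which all but $o(P)$ agents have efficiency $1-o(1)$.*

## 6. Discussion

### 6.1 General conclusions

Under (A), and for $1\ll N\ll n$, the three kinds of social information are ranked in reverse order of how much they show. Hearing every experience is worth nothing in the limit. Seeing every action is worth half of perfect information, and seeing a suitable few actions is worth all of it. The advantage of actions noticed in [1] is thus, in this regime, an effect of the same order as the payoff itself.

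### 6.2 Future work

We have not determined the limiting efficiency for fixed $N$. Nor have we determined it in the transition windows, namely $N\asymp n$ for OR and the gap between parts 2 and 3 of Theorem 4. By analogy with [13], one may expect a large fixed group to exceed $1/2$ slightly, which we have not proved. It would also be of interest to know whether Corollary 9 has a counterpart for undirected networks.

## A. Appendix: Proofs of results

### A.1 Preliminaries

Put $v=\theta_c(1-\theta_c)=\psi''(0)$. The prior density of $\xi$ is proportional to
$$\exp\big(a\xi/\sqrt n-n\psi(\xi/\sqrt n)\big)\longrightarrow e^{z\xi-v\xi^2/2}.$$
Since $\psi(\mu)\ge\kappa\min(\mu^2,|\mu|)$, this expression is at most $C_Ke^{-K|\xi|}$ for each fixed $K$ and large $n$. Also $\sqrt n\Delta\to v\xi$ and $|\sqrt n\Delta|\le|\xi|/4$. Dominated convergence gives the following facts.

- $\mathbb E\Delta^\pm\asymp\mathbb E\Delta\asymp n^{-1/2}$ and $\mathbb E\Delta^4=O(n^{-2})$.
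- Under $Q^\pm$, the distribution of $\xi$ converges to a measure with a positive density on $\{\pm\xi>0\}$.
- $Q^\pm[e^{K|\xi|}]=O(1)$ for each fixed $K$.

To show that an event has $Q^\pm$-mass $o(1)$, it therefore suffices to show that its $\mathbb P_\mu$-probability tends to zero uniformly on $1/K\le\pm\xi\le K$, for each $K$.

We write $g=O_*(\varepsilon)$ if $|g(\mu)|\le C\varepsilon e^{C|\xi|}$ for all $\mu$. This implies $Q^\pm[|g|]=O(\varepsilon)$.

Finally, if $g\ge0$ is integrable and $\phi$ is bounded and nondecreasing, then
$$\langle g\phi\rangle=\phi(0)\langle g\rangle+(Q^++Q^-)\big[g\,|\phi-\phi(0)|\big].\tag{5}$$

### A.2 Proof of Lemma 1 (The gain equals the shock at quitting)

For $B$ as in part 1, summing over the values of $\tau$ gives $\mathbb E[\Delta;B]=\mathbb E[M_\tau;B]\le0$. This proves part 1.

By definition, $\eta=-\mathbb E[\Delta;\tau<\infty]/\mathbb E\Delta^-$, which gives the first formula in part 2. The agent's outcomes determine $\vartheta$, so $M_t\to\Delta$ almost surely. Hence $\tau<\infty$ almost surely on $\{\Delta<0\}$. Thus $Q^-(\tau<\infty)=1$, which gives the second formula.

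For part 3, apply part 1 to $B=\{\sigma\le\tau<\infty\}\cap A^c$. ∎

### A.3 Proof of Theorem 2 (Observable rewards)

Let $B_t$ be the number of honours in round $t$. The Beta update gives
$$M_t-M_{t-1}=\frac{(B_t-N\vartheta)+N(\Delta-M_{t-1})}{n+Nt}.$$
The numerator is at most $N$ in absolute value. Since $M_{\tau-1}\ge0>M_\tau$, we have $|M_\tau|\le|M_\tau-M_{\tau-1}|\le N/n$. Lemma 1 yields $\eta_{\rm OR}\le CN/\sqrt n$.

For the other bound we may assume $N\le n$. Jensen's inequality gives $\mathbb E(\Delta-M_{t-1})^4\le16\,\mathbb E\Delta^4$, so the numerator has fourth moment at most $CN^2$. Therefore
$$\mathbb E[|M_\tau|;\tau<\infty]\le\Big(\sum_{t\ge1}\frac{CN^2}{(n+Nt)^4}\Big)^{1/4}\le C\Big(\frac N{n^3}\Big)^{1/4}.$$
Dividing by $\mathbb E\Delta^-$ completes part 1.

For part 2, take $\sigma=1$ and $A=\{B_1<N\theta_c\}$. When $N/n\to\infty$, Chebyshev's inequality gives $Q^+(A)+Q^-(A^c)\to0$. Since $\tau\ge1$, Lemma 1 finishes the proof. ∎

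### A.4 Proof of Lemma 3 (The barrier)

We argue by induction on $t$. Suppose that $y_0,\dots,y_{t-1}\ge a$ have been defined. Then $L_{t-1}$ is positive, because a walk without abuses survives. It is nondecreasing in $\mu$, because survival is an increasing event.

The $Q^+$-part of $G_t(x)$ increases in $x$. It is finite for $x\le-a$ and tends to $0$ as $x\to-\infty$. The $Q^-$-part is positive and decreasing in $x$. It is finite for $x\ge-a$, and right-continuous by monotone convergence. Moreover, $\langle e^{-a\mu-t\psi}\rangle$ is a multiple of $\int\psi'e^{-(n+t)\psi}\,d\mu=0$, so (5) gives $G_t(-a)\ge0$. Hence $y_t\in[a,\infty)$ exists, and $G_t(x)<0$ exactly when $x<-y_t$.

*Part 1.* On $\{T\ge t\}$, agent $i$ knows her own outcomes and, by induction, that $\rho_j\ge t$ for all $j\ne i$. The likelihood is proportional to $e^{\mu W_{i,t}-t\psi}L_{t-1}^{N-1}$. So she quits at $t$ exactly when $W_{i,t}<-y_t$.

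*Part 2.* Given $\rho>t-1$, the law of $W_{t-1}$ under $\mathbb P_\mu$ is its conditional law under $\mathbb P_0$ reweighted by $e^{\mu w}$. It is therefore stochastically increasing in $\mu$. The probability of surviving the next step increases with both $W_{t-1}$ and $\mu$. Hence $L_t/L_{t-1}$ is nondecreasing.

*Part 3.* Put
$$g_t=e^{-\mu y_t-t\psi}L_{t-1}^{N-1},\qquad \phi_t=\frac{\vartheta}{\theta_c}\Big(\frac{L_t}{L_{t-1}}\Big)^{N-1}.$$
Then $\langle g_t\rangle\ge0$, and $\phi_t$ is bounded and nondecreasing. Since $\vartheta/\theta_c=e^{(1-\theta_c)\mu-\psi}$, identity (5) gives
$$G_{t+1}(-y_t+1-\theta_c)=\langle g_t\phi_t\rangle\ge Q^+\big[g_t(\phi_t-\phi_t(0))\big]\ge0.\tag{6}$$

*Part 4.* If $\rho=t$, then $-y_t>W_t\ge-y_{t-1}-\theta_c\ge-y_t-1$, by part 3. As $W_t+t\theta_c$ is an integer, $W_t=-d_t$. ∎

### A.5 Proof of Lemma 5 (Self-regulation)

Let $t$ be early.

*The first bound.* Choose $\varepsilon>0$ with $Q^-(\xi>-\varepsilon)\le\delta/2$. We have $Q^-[L_{t-1}^N]\ge\delta$, so monotonicity gives $L_{t-1}^N\ge\delta/2$ on $\{\xi\ge-\varepsilon\}$. In particular,
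$$N\sum_{s<t}f_s(0)=N(1-L_{t-1}(0))\le\log(2/\delta).\tag{7}$$

*The second bound.* For $y\ge0$, the $Q^-$-part of $G_t(-y)$ is at least
$$(\delta/2)\,e^{-\varepsilon^2/8}\,Q^-(\xi>-\varepsilon)\ge\kappa.$$
The $Q^+$-part is at most $Q^+[e^{-\xi y/\sqrt n}]$, which is less than $\kappa$ once $y/\sqrt n$ exceeds a large constant. Hence $y_t\le C\sqrt n$.

On any range $|x|\le C\sqrt n$ we have
$$0\le G_t'(x)=(Q^++Q^-)\big[|\mu|e^{\mu x-t\psi}L_{t-1}^{N-1}\big]=O(n^{-1/2}).\tag{8}$$
By continuity, $\langle g_t\rangle=G_t(-y_t)=0$.

*The third bound.* Suppose that $Nf_t(0)>n^{-1/3}$. Then $t\ge u^*$, since $y_t\ge a$. We derive a contradiction in three steps.

**Step 1: a quitter has been honoured a positive fraction of the time.** Put $\lambda=-\log(1-\theta_c)$, and choose $\gamma>0$ with $\log N\le(1-2\gamma)\lambda u^*$. Let $k$ be the number of honours on a path with $W_t=-d_t$. If $\varepsilon_1>0$ is small enough in terms of $\gamma$ and $\lambda$, then $k\le\varepsilon_1t$ implies
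$$Nf_t(0)\le N\binom tk(1-\theta_c)^{t-k}\le Ne^{-(1-\gamma)\lambda t}\le e^{-\gamma\lambda u^*}.$$
This is below $n^{-1/3}$. Hence $k>\varepsilon_1t$.

**Step 2: a slightly earlier round carries a comparable risk.** Put $\ell=\lceil(\log n)^2\rceil$. Given $W_t=-d_t$, the last $\ell$ outcomes are all abuses with probability at most $(1-\varepsilon_1)^\ell$. By (7),
$$\mathbb P_0(W_t=-d_t)\le\mathbb P_0(\rho\le t)\le f_t(0)+C/N\le Cn^{1/3}f_t(0).$$
So the paths with $\rho=t$ and an honour among their last $\ell$ outcomes have $\mathbb P_0$-probability at least $f_t(0)/2$.

Delete the last honour from such a path. The new path has length $t-1$ and ends at
$$-d_t-(1-\theta_c)<-y_{t-1},$$
by Lemma 3(3). It agrees with the old path for at least $t-\ell$ rounds. Its exit time therefore lies strictly between $t-\ell$ and $t$.

This map is at most $\ell$-to-one, and it increases the probability of a path. Hence some $s$ with $t-\ell<s<t$ satisfies
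$$Nf_s(0)\ge n^{-1/3}/(2\ell^2).$$

**Step 3: surviving that round moves the barrier out of reach.** Put $h_s=f_s/L_{s-1}$ and consider $1\le\xi\le2$. By (3), the bound $d_s>a$ and the monotonicity of $L_{s-1}$, we have $h_s(\mu)\le(1-\kappa)h_s(0)$. Also $(1-h_s(0))^N\ge L_s(0)^N\ge\delta/2$. Since $\vartheta\ge\theta_c$ here, convexity gives
$$\phi_s(\mu)-\phi_s(0)\ge(N-1)(1-h_s(0))^{N-2}\big(h_s(0)-h_s(\mu)\big)\ge\kappa Nf_s(0).$$
On the same range $g_s\ge\kappa$. By (6),
$$G_{s+1}(-y_s+1-\theta_c)\ge\kappa Nf_s(0).$$
As $G_{s+1}(-y_{s+1})=0$, the slope bound (8) yields
$$y_{s+1}-y_s+1\ge\kappa\sqrt n\,Nf_s(0)\ge\kappa n^{1/6}/\ell^2\ge3\ell.$$
Lemma 3(3) now gives $y_t\ge y_s+\ell$. But a walk with $\rho>s$ has $W_t\ge-y_s-\ell\ge-y_t$. Thus $f_t(0)=0$, a contradiction.

*The last assertion.* By (7) and the second bound, $\mathbb P_0(W_{t_\delta-1}<-C\sqrt n)\le C/N$. When $N\to\infty$, the central limit theorem forces $t_\delta=o(n)$. Then $t_\delta+1\le n$, and this time is not early, so $Q^-(T>t_\delta)<\delta$. ∎

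### A.6 Proof of Lemma 6 (The first departure)

By (3), (7) and Lemma 5, for early $t$,
$$Nf_t=O_*(n^{-1/3}),\qquad N\sum_{s\le t_\delta}f_s=O_*(1).\tag{9}$$
The $\mathbb P_\mu$-probability of several first quitters at an early time is at most
$$\sum_{t\le t_\delta}(Nf_t)^2=O_*(n^{-1/3}).$$

Next, $0<d_t-y_t\le1$ and $0\le L_{t-1}^{N-1}-L_t^{N-1}\le Nf_t$. Therefore
$$e^{-\mu d_t-t\psi}L_t^{N-1}=g_t+O_*(n^{-1/3}).\tag{10}$$
Multiplied by $f_t(0)$, the left side is $\mathbb P_\mu(E_{j,t})$. Since $\langle g_t\rangle=0$, we obtain
$$|Q^+(E_{j,t})-Q^-(E_{j,t})|\le Cn^{-1/3}f_t(0).$$
The events $E_{j,t}$ are disjoint. Summing over them and using (9) proves the lemma. ∎

### A.7 Proof of Lemma 7 (The wave)

For bounded $\xi$, the drift up to time $t_-$ is at most $t_-|\Delta|=O(\sqrt n/\log N)$, which is eventually below $a/2$. Since $y_t\ge a$, Hoeffding's maximal inequality gives
$$\mathbb P_\mu(T<t_-)\le Ne^{-a^2/(2t_-)}=1/N.$$

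Now let $t_-\le t\le t_\delta$. Then $t=o(n)$, and subcriticality gives
$$\sqrt{t/n}\ge\kappa/\sqrt{\log N}\ge\kappa' n^{-1/4}.\tag{11}$$
On $E_{j,t}$, an agent $i\ne j$ quits at time $t+1$ exactly when $H_t(W_{i,t+1})<0$, where
$$H_t(x)=\big\langle e^{\mu x-(t+1)\psi}\,e^{-\mu d_t-t\psi}L_t^{N-2}\big\rangle.\tag{12}$$

We have $e^{-(t+1)\psi}=1+O_*(t/n)$. By (9), $0\le L_t^{N-2}-L_t^{N-1}\le1-L_t=O_*(1/N)$. Combining these with (10) and (11),
$$H_t(0)=O\big(t/n+1/N+n^{-1/3}\big)=o\big(\sqrt{t/n}\big).$$

The function $H_t$ is nondecreasing. For $\xi\ge0$, Lemma 5 gives $L_t^{N-2}\ge\delta/2-n^{-1/3}$. Restricting the integral for $H_t'$ to $1\le\xi\le2$ then shows that $H_t'(x)\ge\kappa n^{-1/2}$ for $|x|\le\sqrt n$. So $H_t$ changes sign at a point $x_t=o(\sqrt t)$.

Given $\mu$ and $E_{j,t}$, the other walks are independent, each conditioned on $\rho>t$. Each of these agents therefore quits at $t+1$ with probability
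$$\pi_t(\mu):=\mathbb P_\mu(W_{t+1}<x_t\mid\rho>t)=\mathbb P_\mu(W_{t+1}<x_t)+O(1/N),$$
where the error bound holds for bounded $\xi$.

The last probability is $F(\vartheta)=\mathbb P(\mathrm{Bin}(t+1,\vartheta)\le k)$, for an integer $k=t\theta_c+o(\sqrt t)$. Since $t\Delta=o(\sqrt t)$, the central limit theorem gives $F(\vartheta)\to1/2$. The local limit theorem gives
$$F'(\vartheta)=-(t+1)\,\mathbb P(\mathrm{Bin}(t,\vartheta)=k)=-(1+o(1))\sqrt{t/(2\pi v)}.$$
Both hold uniformly for bounded $\xi$. Integrating from $\theta_c$ to $\vartheta$, with $\Delta=(1+o(1))v\xi/\sqrt n$, proves the second formula. ∎

### A.8 Reading the wave

The following consequence of Lemmas 5–7 serves both remaining theorems. Let $N\to\infty$ be subcritical, and let $S$ be a set of $m$ members with $\log N\ll m\ll N$. Define
$$V=\min_{i\in S}\tau_i,\qquad Y=\#\{i\in S:\tau_i=V\},$$
$$E=\bigcup_{j\notin S}\ \bigcup_{t_-\le t<t_\delta}E_{j,t},\qquad A=\{t_-\le V-1<t_\delta,\ Y>m\,\pi_{V-1}(0)\}.$$
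Anyone who watches $S$ knows at time $V+1$ whether $A$ has occurred.

**Lemma 10.** *Outside a set of $Q^\pm$-mass $o(1)$, the event $\{T\le t_\delta\}$ implies both $E$ and $V=T+1$. Moreover,*
$$Q^+(A)=o(1),\qquad Q^-(A^c)\le\delta+o(1).$$

*Proof.* If $T\le t_\delta$ and $E$ fails, one of four things happens:

- several agents quit at $T$;
- $T<t_-$;
- $T=t_\delta$;
- the first quitter belongs to $S$.

The first two have mass $o(1)$ by Lemmas 6 and 7. By (9), the last two have mass $O(n^{-1/3})$ and $O(m/N)$.

Now condition on $\mu$, with $1/K\le|\xi|\le K$, and on one of the events $E_{j,t}$ that make up $E$. The number of members of $S$ who quit at $t+1$ is $\mathrm{Bin}(m,\pi_t(\mu))$. It is positive with probability tending to one. In that case $V=t+1$, and the number equals $Y$.

By Lemma 7 and (11), its mean differs from $m\pi_t(0)$ by at least $\kappa m/(K\sqrt{\log N})$. The mean is the larger of the two exactly when $\xi<0$. The standard deviation is at most $\sqrt m$, which is of smaller order than this difference.

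By Chebyshev's inequality, on $E$ the events $A$ and $\{\Delta<0\}$ agree up to mass $o(1)$. It remains to note that $A\subset\{T\le t_\delta\}$ and $Q^-(T>t_\delta)<\delta$. ∎

### A.9 Proof of Theorem 4 (Observable actions)

*Part 1.* Fix $N\ge2$. If all walks stay above $-a$ up to time $n$, then $T\ge n$. By Donsker's theorem, this event has $Q^-$-probability bounded away from zero. We may thus fix $\delta$ so that every $t\le n$ is early. By Lemma 5, there is then a constant $C_1$ with $d_t\le C_1\sqrt n$ for all $t\le n$.

Let $B=\bigcup_{t\le n}E_{2,t}$. Agent 1 knows at time $T+1$ whether $B$ has occurred. On $B$, she quits at that time if $M_{1,T+1}<0$. Lemmas 1 and 6 give
$$\eta_{\rm OA}\,\mathbb E\Delta^-\ge\mathbb E[M_{1,T+1}^-;B]=\mathbb E[M_{1,T+1}^+;B]-\mathbb E[\Delta;B]=\mathbb E[M_{1,T+1}^+;B]+o(n^{-1/2}).$$

On $E_{2,t}$ her likelihood is the one in (12). Without the factor $L_t^{N-2}$, her posterior would be a Beta distribution under which $\Delta$ has mean
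$$\frac{a+W_{1,t+1}-d_t}{n+2t+1}.$$
That factor is nondecreasing, so it can only raise the mean. Hence $M_{1,T+1}\ge a/(3n+1)$ on the event $B\cap\{W_{1,T+1}\ge C_1\sqrt n\}$.

This event occurs whenever all of the following hold:

- walk 2 stays above $-a$ up to time $n/2$, and $W_{2,n}<-C_1\sqrt n$;
- all other walks stay above $-a$ up to time $n$;
- $W_{1,s}\ge C_1\sqrt n$ for $n/2\le s\le n+1$.

By Donsker's theorem, their joint probability is bounded away from zero. So $\mathbb E[M_{1,T+1}^+;B]\ge\kappa n^{-1/2}$, which proves part 1.

*Part 2.* Fix $\delta$, and apply §A.8 with a set $S$ of size $\lceil\sqrt N\rceil$ that contains agent 1. Then $\tau_1\ge V$. We cover $\{\tau_1<\infty\}$ by three events.

First, $\{T>t_\delta,\ \tau_1<\infty\}$ belongs to $\mathcal F_{1,\tau_1}$. By Lemmas 1(1) and 5, its $Q^+$-mass is at most $\delta$.

Second, Lemma 1(3) with $\sigma=V+1$, together with Lemma 10, gives
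$$Q^+(V<\tau_1<\infty)\le\delta+o(1).$$

Third, Lemmas 10, 7 and 6, in this order, give
$$Q^+(T\le t_\delta,\ \tau_1=V<\infty)=Q^+(E,\ \tau_1=T+1)+o(1)=\tfrac12Q^+(E)+o(1)=\tfrac12Q^-(E)+o(1).$$

Since $1-\delta-o(1)\le Q^-(E)\le1$, we conclude that
$$\tfrac12-\tfrac\delta2-o(1)\le Q^+(\tau_1<\infty)\le\tfrac12+2\delta+o(1).$$
As $\delta$ is arbitrary, Lemma 1(2) yields $\eta_{\rm OA}\to1/2$.

*Part 3.* Nobody can quit before time $u^*$, so $y_t=a$ for $t\le u^*$. The agents who quit at $u^*$ are exactly those abused in every round so far. Given $\mu$, their number $Y'$ is binomial. For bounded $\xi$, its mean is
$$N(1-\vartheta)^{u^*}=\frac N{N_{\rm crit}}\,e^{-u^*(\theta_c\mu+\psi)}=\frac N{N_{\rm crit}}\,e^{-z\xi+o(1)}.$$
Let $A'=\{Y'>N/N_{\rm crit}\}$. Since $N/N_{\rm crit}\to\infty$, Chebyshev's inequality gives $Q^+(A')+Q^-(A'^c)\to0$. Also $Q^+(\tau_1\le u^*)\le C(1-\theta_c)^{u^*}\to0$. Lemma 1 with $\sigma=u^*+1$ completes the proof. ∎

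### A.10 Proof of Theorem 8 (Spectators)

Label the spectator $0$, fix $\delta$, and use the notation of §A.8. Put $\sigma=\min(V,t_\delta)+1$. Then $A\in\mathcal F_{0,\sigma}$, so Lemmas 1(3) and 10 give
$$Q^+(\sigma\le\tau_0<\infty)\le\delta+o(1).$$
It remains to show that $Q^+(\tau_0<\sigma)\to0$.

At a time $t<\sigma$ she has seen no departure. Given $\mu$, her outcomes are independent of the group's behaviour. Hence $M_{0,t}$ has the sign of $J_t(W_{0,t})$, where
$$J_t(x)=\big\langle e^{\mu x-t\psi}\,\mathbb P_\mu(V\ge t)\big\rangle.$$
For $t\le t_\delta$ and $|x|\le\varepsilon\sqrt n$, with $\varepsilon\le1$,
$$J_t(x)=\langle1\rangle-(Q^+-Q^-)(V<t)+O(\varepsilon+t_\delta/n).$$
Here $\langle1\rangle=\mathbb E\Delta/\mathbb E\Delta^-\ge\kappa$ and $t_\delta/n\to0$.

By Lemma 10, the event $\{V<t\}$ differs from $E\cap\{T<t-1\}$ by a set of mass $o(1)$, uniformly in $t\le t_\delta$. The latter event is a union of events $E_{j,s}$ with $s$ early. So Lemma 6 gives $(Q^+-Q^-)(V<t)=o(1)$, again uniformly.

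For a small fixed $\varepsilon$ and large $n$, it follows that $J_t(x)>0$ on the whole range considered. Thus $\tau_0<\sigma$ requires
$$\max_{t\le t_\delta}|W_{0,t}|>\varepsilon\sqrt n.$$
For bounded $\xi$ the drift up to $t_\delta$ is $o(\sqrt n)$, and the variance is $o(n)$. By Kolmogorov's inequality, this event has $Q^+$-mass $o(1)$.

The spectator's efficiency is therefore at least $1-\delta-o(1)$, for every $\delta$. ∎

### A.11 Proof of Corollary 9 (An efficient network)

Let $N=\min(\lfloor\sqrt P\rfloor,n)$ agents observe one another and nobody else. This size tends to infinity and is subcritical. Let each remaining agent observe only $\lfloor\sqrt N\rfloor$ members of that group. Each of these $P-N$ agents is a spectator, and Theorem 8 applies. ∎
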